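# Universal Weak Coresets of Size Sublinear in $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal weak coreset, introduced by Jaiswal and Kumar, summarizes a clustering instance by a set $J$ of candidate centers and a weighted set $S$ of points. For every assignment of the points, $J$ contains $(\alpha+\varepsilon)$-approximate centers. For any $k$ centers from $J$ and any prescribed cluster sizes, $S$ preserves the cost within $1\pm\varepsilon$. Known constructions sample $S$ at random and use at least $\varepsilon^{-2}$ points. We ask how many points are needed. For every fixed $k\ge2$, the answer is $\Theta(\varepsilon^{-(1-1/k)})$, with no logarithmic factor. This holds for $k$-median with $\alpha=3$ and $k$-means with $\alpha=9$ in general metrics, and for every fixed $\alpha>1$ in Euclidean space. Our construction of $S$ is deterministic. We also determine how far the saving extends when $k$ grows. The optimal size in general metrics is $\varepsilon^{-1+1/k+o(1)}$ for $k=o(\log\frac1\varepsilon)$, and it is at least $k\varepsilon^{-2+o(1)}$ for $k=\omega(\log\frac1\varepsilon)$.

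## 1 Introduction

In the $k$-median and $k$-means problems, we are given $n$ weighted points $X$ and a set $F$ of possible center locations in a metric space with distance $D$. We choose $k$ centers and assign the points to them. Sending a unit of weight from $x$ to $c$ costs $D(x,c)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. Constrained versions, such as capacitated and fair clustering, restrict how much weight each cluster receives. A coreset for these versions is a weighted subset of $X$ that preserves the optimal assignment cost for all centers and all vectors of cluster sizes.

Even without constraints, a coreset in a general metric may need $\Omega(k\varepsilon^{-2}\log n)$ points [9]. Jaiswal and Kumar [13] avoided the factor $\log n$ by asking for less. Their *$\alpha$-universal weak coreset* has a small set $J\subseteq F$ that offers $(\alpha+\varepsilon)$-approximate centers for every assignment. Its weighted set $S$ has to be accurate only for centers in $J$. They obtained size $\mathrm{poly}(k/\varepsilon)$ with $\alpha=3^z$.

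Their argument uses $J$ to shorten a union bound. Random sampling handles one tuple of centers, and there are now only $|J|^k$ tuples. The factor $\varepsilon^{-2}$ survives, since sampling pays it even for a single tuple. This leaves a basic question about the new object.

> Does restricting the centers to $J$ also remove the factor $\varepsilon^{-2}$? What is the true dependence on $\varepsilon$?

**Breaking the $\varepsilon^{-2}$ barrier.** Once the centers are fixed, a point matters only through its $k$ assignment costs. Up to a term that is easy to preserve, it matters only through their $k-1$ differences. Every metric therefore becomes a space of dimension $k-1$. By LP duality, the clusters of an optimal assignment are orthants in suitable coordinates of this space.

With $N$ points, one can preserve the weight of every orthant to about $1/N$. At the same time, one can preserve exactly the cells of a grid of mesh about $N^{-1/(k-1)}$. We show that the two gains multiply, giving error $N^{-k/(k-1)}$. A second argument turns this additive error into a relative one, without paying for the number of distance scales.

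<u>Informal result</u>: *Let $\Lambda=\min\{k,\,1+\frac1k\log\frac1\varepsilon\}$. There is an absolute constant $A$ such that, for all $k\ge 2$ and $\varepsilon\le1/6$, the worst-case size of a $3^z$-universal weak coreset lies between*
$$(\Lambda/A)^{k/2}\,\varepsilon^{-(1-1/k)}\qquad\text{and}\qquad(A\Lambda)^{4k}\,\varepsilon^{-(1-1/k)}.$$
*When $k=\omega(\log\frac1\varepsilon)$, it is at least $k\varepsilon^{-2+o(1)}$.*

Thus two clusters need $\Theta(\varepsilon^{-1/2})$ points and three need $\Theta(\varepsilon^{-2/3})$, for either objective. The last statement shows that no bound of the form $2^{o(k)}\varepsilon^{-1.99}$ is possible. The lower bounds hold in Euclidean space and for every constant $\alpha$.

**Related work.** Coresets under size constraints were developed in [5, 12], among other works. The best bound for an $N$-point metric is $\tilde O(k\varepsilon^{-2}\log N)$, due to Prabhu, Schwiegelshohn, Shyam and Waingarten [17]; see also [16]. Applying it repeatedly to $S\cup J$, in the manner of [6], gives $\tilde O(k\varepsilon^{-2})$ when $|J|=k$. This is the best previous bound that we know for our problem. Those papers also work with the dual of the assignment LP.

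Sizes sublinear in $1/\varepsilon$ were known for the geometric median in fixed dimension $d$: the bound is $\tilde\Theta(\varepsilon^{-1/2})$ on the line [11] and $\tilde\Theta(\varepsilon^{-d/(d+1)})$ in general [1]. Our exponent has the same form with $d=k-1$, although our metric is arbitrary.

We use several known ideas. Rings come from [8], and two-point summaries of groups of rings from [5]. Dyadic decompositions of orthants are classical in discrepancy theory [2, 15]. The way logarithms disappear in Lemma 2 resembles energy-norm sparse grids [7]. Our first lower bound adapts Roth's orthogonal function method [18]. The second encodes conjunction queries, whose sketching complexity is studied in [14].

**Organization.** Section 2 gives the definitions and reduces the construction of $S$ to a choice of linear equations. Section 3 contains the construction, Section 4 the lower bounds, and Section 5 the applications. Three longer proofs are in the appendix.

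## 2 Universal Weak Coresets and Certificates

Throughout, $k\ge2$, $z\in\{1,2\}$ and $0<\varepsilon\le1/2$. Logarithms are to base 2. The letter $A$ denotes an absolute constant that may change from line to line. We write
$$d=k-1,\qquad \gamma=1-\frac1k,\qquad \Lambda(\delta)=\min\Big\{k,\ 1+\frac{\log(1/\delta)}{k}\Big\}.$$

An instance is a tuple $(X,F,w,k)$ with $w:X\to\mathbb R_{>0}$. A *weighting* $\nu$ is a nonnegative function on $X$ or on a subset of $X$. We write $\nu(f)=\sum_x\nu(x)f(x)$ and identify sets with their indicator functions.

An *assignment* of $\nu$ is a map $\sigma:X\times[k]\to\mathbb R_{\ge0}$ with $\sum_i\sigma(x,i)=\nu(x)$. Its *load vector* is $\Gamma=(t_1,\dots,t_k)$, where $t_i=\sum_x\sigma(x,i)$. For a tuple of centers $C=(c_1,\dots,c_k)$, put
$$u_i(x)=D(x,c_i)^z,\qquad \mathsf{cost}(\sigma,C)=\sum_{x,i}\sigma(x,i)u_i(x).$$
Two clusters may use the same location. Let $\mathsf{cost}(\nu,C,\Gamma)$ be the least cost of an assignment of $\nu$ with load vector $\Gamma$.

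**Definition 1 ([13]).** Let $J\subseteq F$, and let $v$ be a weighting with support $S\subseteq X$. The triple $(J,S,v)$ is an *$\alpha$-universal weak coreset*, of size $|J|+|S|$, if the following hold.

- **(A)** For every assignment $\sigma$ of $w$, some $C\in J^k$ has $\mathsf{cost}(\sigma,C)\le(\alpha+\varepsilon)\inf_{C^*\in F^k}\mathsf{cost}(\sigma,C^*)$.
- **(B)** We have $v(X)=w(X)$, and $\mathsf{cost}(w,C,\Gamma)\in(1\pm\varepsilon)\,\mathsf{cost}(v,C,\Gamma)$ for all $C\in J^k$ and all $\Gamma$.

In [13] the triple is random, and for each $\sigma$ the conditions need only hold with probability $0.99$. We call this the *randomized sense*. Our lower bounds use (A) for one assignment fixed in advance, so they also hold in that sense.

In the *labeled* version, each point has one of $m$ labels. There, $\Gamma$ prescribes a load vector for each label, the cost is summed over labels, and $v$ must preserve the total weight of each label. Unless we say otherwise, $m=1$.

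For vectors $y$ and $\varphi$, define
$$f_\varphi(y)=\min_i\,(y_i-\varphi_i).$$
We call $\varphi$ a vector of *prices*. With $u=(u_1,\dots,u_k)$, LP duality gives
$$\mathsf{cost}(\nu,C,\Gamma)=\max_{\varphi\in\mathbb R^k}\big\{\langle\varphi,\Gamma\rangle+\nu(f_\varphi\circ u)\big\}.\tag{1}$$
If $\sigma$ and $\varphi$ are optimal, then $\sigma(x,i)>0$ only when $i$ attains the minimum in $f_\varphi(u(x))$.

A *test* is a real function $f$ on $X$. A weighting $\nu$ *passes* it if $\nu(f)=w(f)$. Tests for a subset $P$ always vanish outside $P$.

**Definition 2.** Fix $C$. An *$\varepsilon$-certificate* for $P\subseteq X$ is a family of tests for $P$, including $P$ itself, such that any two passing weightings $\nu,\nu'$ of $P$ satisfy
$$\mathsf{cost}(\nu',C,\Gamma)\ge(1-\varepsilon)\,\mathsf{cost}(\nu,C,\Gamma)\quad\text{for all }\Gamma.$$

**Theorem 1.** *Fix $C$, and partition $X$ into parts that each have an $(\varepsilon/2)$-certificate. Every weighting that passes all their tests satisfies (B) for $C$. For any $M$ tests, a passing weighting supported on at most $M$ points can be found with $\mathrm{poly}(n,M)$ arithmetic operations.*

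*Proof.* Let $\nu,\nu'$ pass the tests. An optimal assignment of $\nu'$ splits $\Gamma$ into load vectors $\Gamma_P$ of the parts. Then
$$\mathsf{cost}(\nu',C,\Gamma)=\sum_P\mathsf{cost}(\nu'|_P,C,\Gamma_P)\ge(1-\tfrac\varepsilon2)\sum_P\mathsf{cost}(\nu|_P,C,\Gamma_P)\ge(1-\tfrac\varepsilon2)\,\mathsf{cost}(\nu,C,\Gamma).$$
Taking $w$ in each of the two roles gives (B).

The second statement is Carathéodory's theorem. Start from $w$. While the support has more than $M$ points, find a nonzero vector on the support that is orthogonal to every test. Move along it or its negative until a weight becomes zero. ∎

## 3 Universal Weak Coreset Construction

**Constructing $J$:** We need $|J|$ to be independent of $\varepsilon$. An unconstrained solution suffices, by a known argument that appears, for example, in [3]. Let $\mathsf{opt}$ be the optimal unconstrained cost with at most $k$ centers from $F$.

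**Lemma 1.** *If $J\subseteq F$ is finite and $\sum_xw(x)D(x,J)^z\le\rho^z\,\mathsf{opt}$, then (A) holds for all $\sigma$ with factor $(2+\rho)^z$ in place of $\alpha+\varepsilon$.*

*Proof.* Given $C^*$, let $c_i$ be a point of $J$ nearest to $c_i^*$. For every $x$, we have $D(c_i,c_i^*)\le D(x,c_i^*)+D(x,J)$. Hence $D(x,c_i)\le2D(x,c_i^*)+D(x,J)$. Apply Minkowski's inequality with weights $\sigma(x,i)$, and use $\mathsf{opt}\le\mathsf{cost}(\sigma,C^*)$. ∎

For smaller values of $\alpha$ we use the sets from [13, Section 3], which build on [4, 10].

**Theorem 2 ([13]).** *Suppose that $X\subseteq F$ and $\alpha>2^z$, or that $F$ is a Euclidean space containing $X$ and $\alpha>1$. There is a random set $J$, of size bounded in terms of $k$ and $\alpha$, with the following property. For each $\sigma$, with probability at least $0.99$, it contains $\alpha$-approximate centers for $\sigma$.*

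**Constructing the set $S$:** We first approximate the dual objective in (1) when the costs lie in a bounded range.

**Lemma 2.** *Let $P\subseteq X$, $y:P\to[0,\ell]^k$ and $0<\delta\le1$. There are at most $(A\Lambda(\delta))^{4k}\delta^{-\gamma}$ tests for $P$ such that every passing weighting $\nu$ satisfies*
$$\Big|\sum_{x\in P}(\nu(x)-w(x))f_\varphi(y(x))\Big|\le\delta\,\ell\,w(P)\quad\text{for all }\varphi\in\mathbb R^k.$$

The proof, in Appendix A.1, reveals $y$ one binary digit at a time. The effect of each digit is an average of orthant indicators. Later digits matter less, so they can be given geometrically fewer tests.

Now fix $C$ and partition $X$ into *cells* by nearest center. Consider the cell of a center $a$, and write
$$r(x)=D(x,a),\qquad\Delta_i=D(a,c_i),\qquad\bar u_i(x)=u_i(x)-r(x)^z.$$
For $x$ in this cell, $\max\{r(x),|\Delta_i-r(x)|\}\le D(x,c_i)\le r(x)+\Delta_i$. Therefore
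$$u_i\ge\max\{r,\Delta_i/2\}^z,\qquad 0\le\bar u_i\le2\Delta_i(r+\Delta_i)^{z-1},\qquad|\bar u_i-\Delta_i^z|\le2r\Delta_i^{z-1},\tag{2}$$
where $0^0=1$.

A *ring* of radius $\rho>0$ is a subset of the cell on which $\rho\le r(x)<2\rho$. When some $\Delta_i$ is positive, its *importance* is
$$\eta=\max_{i:\Delta_i>0}\ \min\{\Delta_i/\rho,\ \rho/\Delta_i\}\in(0,1].$$

**Lemma 3.** *A ring of importance $\eta$ has an $\varepsilon$-certificate with at most*
$$(A\Lambda(\varepsilon))^{4k}\big(\log(k/\varepsilon)+\eta^{1/4}\varepsilon^{-\gamma}\big)$$
*tests.*

The proof is in Appendix A.2. The difficulty is that the cost of a distant center may vary widely over the ring. However, a cheap assignment sends little weight to such a center. This lets us truncate its costs at a quantile without changing the dual objective.

**Theorem 3.** *For every instance and every nonempty finite $J\subseteq F$, there is a weighted set $(S,v)$ satisfying (B) with*
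$$|S|\le\max\Big\{1,\binom{|J|}{k}\Big\}\cdot(A\Lambda(\varepsilon))^{4k}\,\varepsilon^{-\gamma}.$$
*It can be found deterministically with $\mathrm{poly}(n,|J|)$ arithmetic operations.*

*Proof.* Fix $C$ and one cell. Call $x$ *quiet* if, for every $i$, either $r(x)\le\varepsilon\Delta_i/16$ or $\Delta_i\le\varepsilon r(x)/16$. Group the quiet points by the set $I=\{i:r(x)\le\varepsilon\Delta_i/16\}$. These sets are nested, so there are at most $k+1$ groups.

In a group $P$, put $\lambda_i=\Delta_i^z$ for $i\in I$ and $\lambda_i=0$ otherwise. By (2),
$$|u_i(x)-r(x)^z-\lambda_i|\le\tfrac\varepsilon2u_i(x)\qquad(x\in P).$$
Use the two tests $\mathbf 1_P$ and $r^z\mathbf 1_P$. Under the costs $r(x)^z+\lambda_i$, all assignments of passing weightings with a given load vector cost the same. Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, the two tests form an $\varepsilon$-certificate.

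Every other point has $\varepsilon/16<r(x)/\Delta_i<16/\varepsilon$ for some $\Delta_i>0$. Split these points into rings whose radii are powers of two. There are $O(k\log(1/\varepsilon))$ nonempty rings, and
$$\sum_{\text{rings}}\eta^{1/4}\le\sum_{i:\Delta_i>0}\ \sum_{j\in\mathbb Z}\min\{\Delta_i2^{-j},\,2^j/\Delta_i\}^{1/4}=O(k).$$
Apply Lemma 3 to each ring and sum over the $k$ cells. Because $\log^2(k/\varepsilon)=O(k\varepsilon^{-\gamma})$, the total number of tests is at most $(A\Lambda(\varepsilon))^{4k}\varepsilon^{-\gamma}$.

Do this with $\varepsilon/2$ in place of $\varepsilon$, for every $k$-element subset of $J$. If $|J|<k$, use one tuple containing all of $J$. Every other tuple in $J^k$ is covered: merge the loads of repeated centers and give unused centers load zero. Now apply Theorem 1 to all the tests together.

If the size bound exceeds $n$, return $X$. Otherwise there are at most $n$ tests, and the proofs construct them explicitly by rounding and sorting. ∎

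Lemma 1 with $\rho=1$ and $|J|\le k$ now gives the upper bound.

**Theorem 4 (Main theorem: upper bound).** *Every instance in a finite metric space has a $3^z$-universal weak coreset of size at most $(A\Lambda(\varepsilon))^{4k}\varepsilon^{-(1-1/k)}$.*

Finding this $J$ takes polynomial time for fixed $k$. Using an unconstrained $\rho^z$-approximation algorithm instead gives the same size with $\alpha=(2+\rho)^z$.

## 4 Lower Bounds

We first reduce to a problem about the functions $f_\varphi$. Let $\mu$ be a probability measure on a finite set $Y\subseteq[0,1]^{k'}$. Define $N(\mu,\delta)$ as the least support size of a nonnegative measure $\nu$ on $Y$ for which
$$\varphi\mapsto(\mu-\nu)(f_\varphi)$$
is within $\delta$ of some affine function, uniformly on $[0,1]^{k'}$.

**Lemma 4.** *Let $2\le k'\le k$, $m\ge1$ and $\alpha\ge1$, and let $\mu$ be as above. There is a weighted set $X\subseteq\mathbb R^{k'+m}$ with $m$ labels, together with an assignment $\sigma$, that has the following property. Whenever $X\subseteq F\subseteq\mathbb R^{k'+m}$, every triple that satisfies (A) for $\sigma$ and satisfies (B) has*
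$$|S|\ge\frac m2\Big\lfloor\frac k{k'}\Big\rfloor\,N(\mu,\,204\alpha k'\varepsilon).$$

The proof is in Appendix A.3. Very heavy points force $J$ to contain centers close to $k$ prescribed locations. The remaining points realize the vectors of $Y$ as assignment costs.

**Few clusters:** We take $k'=k$ and a nearly uniform measure.

**Lemma 5.** *Divide $[0,1]^d\times\{0\}$ into equal cubes of side at most $\delta$, and let $\mu$ be uniform on their centers. If $b\ge1$ is an integer with $N(\mu,\delta)\le2^{db-1}$, then*
$$2^{kb}\ge A^{-k}\min\{b,k\}^{k/2}/\delta.$$

*Proof.* Let $\nu$ attain $N(\mu,\delta)$, and let $\mu_0$ be Lebesgue measure on $[0,1]^d\times\{0\}$. Each $f_\varphi$ is 1-Lipschitz in the maximum norm. So for some affine function $\lambda$, the function
$$G(\varphi)=(\mu_0-\nu)(f_{(\varphi,0)})-\lambda(\varphi),\qquad\varphi\in[0,1]^d,$$
satisfies $|G|\le2\delta$. It is Lipschitz, and almost everywhere
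$$\sum_{i=1}^d\partial_iG(\varphi)=\prod_{i=1}^d(1-\varphi_i)-\nu(\{y:y_i\ge\varphi_i\text{ for all }i\le d\})+\text{constant}.\tag{3}$$

The Haar function of a dyadic interval is $1$ on its left half, $-1$ on its right half, and zero elsewhere. For a dyadic box $R\subseteq[0,1]^d$, let $h_R$ be the product of the Haar functions of its sides. Call $R$ *empty* if its interior contains no atom of $\nu$. If $R$ is empty, the last two terms of (3) integrate to zero against $h_R$. The first term contributes $4^{-d}\mathrm{vol}(R)^2$.

Put $s=\min\{b,k\}$. A *shape* is an integer vector $(j_1,\dots,j_d)$ with $|j_i-b|\le s$ and $\sum_ij_i=db$. Let $Q$ be the number of shapes. A sum of independent uniform variables on $\{-s,\dots,s\}$ has a mode at zero, so
$$Q\ge\frac{(2s+1)^d}{2sd+1}\ge A^{-k}s^k.$$
Each shape tiles the cube by $2^{db}$ dyadic boxes with sides $2^{-j_i}$, and at least half of these are empty. Let $H$ be the sum of $h_R$ over the empty boxes of all shapes. Then
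$$\int H\sum_i\partial_iG\ \ge\ Q\,4^{-d}\,2^{-db-1}.\tag{4}$$

Fix $i$ and cut the range of $\varphi_i$ into $2^{b+s+1}$ equal intervals. On each interval, $H$ is a function of the other coordinates only. It is a sum of $Q$ functions bounded by 1, one for each shape. These are pairwise orthogonal, because two shapes have the same sum and so must differ in a coordinate other than $i$. Their sum therefore has $L_1$ norm at most $\sqrt Q$. (For $d=1$ there is only one shape.)

Integrating $\partial_iG$ across one interval gives at most $4\delta$ in absolute value. So the left side of (4) is at most $d\,2^{b+s+3}\delta\sqrt Q$. It follows that
$$2^{kb}\delta\ge\frac{\sqrt Q}{16d\,4^d\,2^s}\ge A^{-k}s^{k/2}.\qquad∎$$

**Theorem 5 (Main theorem: lower bound).** *Let $\alpha\ge1$ and $\alpha\varepsilon\le1/2$. There is an instance in $\mathbb R^{k+m}$ with $m$ labels on which every $\alpha$-universal weak coreset has*
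$$|S|\ge m\,\big(\Lambda(\alpha\varepsilon)/A\big)^{k/2}\,(\alpha\varepsilon)^{-(1-1/k)}.$$
*One may take $F=X$ or $F=\mathbb R^{k+m}$.*

*Proof.* Put $\delta=204\alpha k\varepsilon$, take $\mu$ from Lemma 5, and let $N=\max\{1,N(\mu,\delta)\}$. Every label must appear in $S$, so Lemma 4 gives $|S|\ge mN/2$.

Let $b\ge1$ be the least integer with $N\le2^{db-1}$. Then $N\ge2^{-k}2^{db}$, and Lemma 5 gives
$$2^{kb}\ge A^{-k}\min\{b,k\}^{k/2}/(\alpha\varepsilon).\tag{5}$$
In particular, $b\ge\frac1k\log\frac1{\alpha\varepsilon}-\log A$. Together with $b\ge1$, this implies $\min\{b,k\}\ge\Lambda(\alpha\varepsilon)/A$. Substitute this in (5) and raise both sides to the power $\gamma=d/k$. The theorem follows, since $\Lambda^{d/2}\ge\Lambda^{k/2}/\sqrt k$. ∎

**Many clusters:** Beyond logarithmically many clusters, the exponent of sampling cannot be improved.

**Theorem 6.** *For every $\zeta\in(0,1)$ there is a constant $A_\zeta$ with the following property. Fix $\alpha\ge1$. For all sufficiently small $\varepsilon$ and all $k\ge A_\zeta\log(1/\varepsilon)$, some Euclidean instance requires $|S|\ge k\varepsilon^{-2+\zeta}$ in every $\alpha$-universal weak coreset.*

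*Proof.* Let $q=2^a$, let $\mathsf H$ be a $q\times q$ Hadamard matrix, and let $t\ge2$. Put $k'=2qt$, and index the coordinates by triples $(l,j,\tau)\in[t]\times[q]\times\{\pm1\}$. For $x\in[q]^t$, let $y(x)\in\{0,1\}^{k'}$ have a 1 in position $(l,j,\tau)$ exactly when $\mathsf H_{j,x_l}=\tau$. Let $\mu$ be uniform on these $q^t$ distinct vectors.

For $g\in[q]^t$ and $\tau\in\{\pm1\}^t$, let $\varphi^{g,\tau}$ be the indicator vector of $\{(l,g_l,\tau_l):l\in[t]\}$. Then $f_{\varphi^{g,\tau}}(y(x))$ is $0$ if $\mathsf H_{g_l,x_l}=\tau_l$ for all $l$, and is $-1$ otherwise. Hence
$$\sum_\tau\Big(\prod_l\tau_l\Big)f_{\varphi^{g,\tau}}(y(x))=\prod_l\mathsf H_{g_l,x_l}=:\chi_g(x).$$
Since $t\ge2$, the same signed sum vanishes on affine functions of $\varphi$.

So a measure $\nu$ attaining $N(\mu,\delta)$ has $|(\mu-\nu)(\chi_g)|\le2^t\delta$ for every $g$. The vectors $\chi_g$ are the rows of a Hadamard matrix, so $\|\mu-\nu\|_2^2\le4^t\delta^2$. If $\nu$ omits at least half of the points, then $\|\mu-\nu\|_2^2\ge q^{-t}/2$. Thus
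$$2(4q)^t\delta^2<1\quad\Longrightarrow\quad N(\mu,\delta)>q^t/2.$$

Choose $a$ so that $(2-\zeta/2)\,a/(a+2)>2-\zeta$, and set
$$t=\Big\lfloor\frac{2-\zeta/2}{a+2}\log\frac1\varepsilon\Big\rfloor,\qquad\delta=204\alpha k'\varepsilon,\qquad A_\zeta=2q.$$
Then $k'\le k$, and $(4q)^t\delta^2\to0$ as $\varepsilon\to0$. Lemma 4 gives $|S|\ge kq^t/(8k')$. This is at least $k\varepsilon^{-2+\zeta}$ for small $\varepsilon$. ∎

Let $\mathrm{size}(k,\varepsilon)$ be the worst case, over finite metric instances, of the minimum size of a $3^z$-universal weak coreset.

**Theorem 7 (Main theorem: optimal size).** *As $\varepsilon\to0$, the following hold.*

1. *For fixed $k$, $\mathrm{size}(k,\varepsilon)=\Theta(\varepsilon^{-1+1/k})$. In the randomized sense, the same bound is optimal for each fixed $\alpha>2^z$ when $X\subseteq F$, and for each fixed $\alpha>1$ in Euclidean spaces of dimension at least $k+1$.*
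2. *If $k\to\infty$ and $\varepsilon\le2^{-k^2}$, then $\mathrm{size}(k,\varepsilon)=k^{\Theta(k)}\varepsilon^{-1+1/k}$.*
3. *If $k=o(\log\frac1\varepsilon)$, then $\mathrm{size}(k,\varepsilon)=\varepsilon^{-1+1/k+o(1)}$.*
4. *If $k=\omega(\log\frac1\varepsilon)$ and $k\le\varepsilon^{-O(1)}$, then $\mathrm{size}(k,\varepsilon)=k\varepsilon^{-2+o(1)}$.*

*Proof.* Parts 1–3 follow from Theorems 2–5. For part 3, put $L=\log(1/\varepsilon)$ and note that $k\log(A(1+L/k))=o(L)$ when $k=o(L)$.

The lower bound in part 4 is Theorem 6. For the upper bound we use [16, 17]: in an $N$-point metric, a weighted instance has a weighted subset of size $\tilde O(k\varepsilon^{-2}\log N)$ that preserves the cost within $1\pm\varepsilon$ for all $C$ and $\Gamma$. Apply Theorem 4, and then apply this result twice, each time in the metric on the current $S\cup J$. Use accuracy $\varepsilon/10$ in every step. The size drops first to $\mathrm{poly}(k/\varepsilon)$ and then to $\tilde O(k\varepsilon^{-2})$. ∎

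## 5 Applications

### 5.1 Clustering with size constraints

Let $\mathcal G$ be any nonempty closed set of allowed load vectors. Lower and upper bounds on cluster sizes are of this form. The set $\mathcal G$ may be revealed after the data has been discarded.

**Theorem 8.** *For fixed $k$, a metric instance can be reduced to at most $k$ candidate centers and $O(\varepsilon^{-1+1/k})$ weighted points with the following property. For every $\mathcal G$, optimal centers and loads for the reduced instance give a $3^z(1+4\varepsilon)$-approximation for the original instance.*

*Proof.* Use Theorem 4, and let $\mathsf{opt}_{\mathcal G}$ be the original optimum. By Lemma 1, some $C'\in J^k$ and $\Gamma'\in\mathcal G$ have $\mathsf{cost}(w,C',\Gamma')\le3^z\mathsf{opt}_{\mathcal G}$. If $(C,\Gamma)$ is optimal for the reduced instance, then
$$\mathsf{cost}(w,C,\Gamma)\le(1+\varepsilon)\,\mathsf{cost}(v,C',\Gamma')\le\frac{1+\varepsilon}{1-\varepsilon}\,3^z\mathsf{opt}_{\mathcal G}.\qquad∎$$

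Theorem 3 also has a meaning in optimal transport. Given $k$ sites in any metric space, a finitely supported source measure can be reduced to $O_k(\varepsilon^{-1+1/k})$ of its atoms. The reduced measure preserves the transport cost to every target measure on those sites, up to relative error $\varepsilon$.

### 5.2 Fair clustering and labeled instances

Fairness and diversity constraints restrict the load of each label at each center. The labeled form of (B) handles all such constraints on fractional assignments.

**Theorem 9.** *For fixed $k$, the worst-case size of a $3^z$-universal weak coreset with $m$ labels is $\Theta(m\,\varepsilon^{-1+1/k})$. The constants are independent of $m$.*

*Proof.* Lemma 1 does not involve labels, so one set $J$ of at most $k$ centers serves all of them. Apply Theorem 3 to each label and take the union. Property (B) holds because costs add over labels. The lower bound is Theorem 5 when $3^z\varepsilon\le1/2$. Otherwise it follows from $|S|\ge m$. ∎

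### 5.3 Discussion and Open Problems

Our bounds give the exact dependence on $\varepsilon$ for fixed $k$, and they locate the change of exponent at $k=\Theta(\log\frac1\varepsilon)$. They do not give the exponent inside that window. The gap between $\Lambda^{k/2}$ and $\Lambda^{4k}$ also remains open.

For $X\subseteq F$ and for Euclidean space, our upper bound keeps $\alpha$ a fixed distance above $2^z$ and $1$, respectively. At those endpoints, the sets $J$ from [13] grow with $1/\varepsilon$, and the factor $\binom{|J|}k$ in Theorem 3 matters. Sampling has only a logarithmic dependence on $|J|$, but it pays $\varepsilon^{-2}$. What is the optimal size of $S$ as a joint function of $|J|$ and $\varepsilon$?

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 2

Given $g:P\to\mathbb R^d$, an *orthant* is a set $\{x\in P:g(x)\ge\xi\}$, where the inequality is coordinatewise. A family of tests has *orthant error* $e$ if every passing weighting $\nu$ satisfies $|\nu(O)-w(O)|\le e$ for every orthant $O$.

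**Lemma 6.** *Let $d,h\ge0$ be any integers, let $g:P\to\mathbb R^d$, and suppose that $w(P)\le2^h\tau$. There are at most $2^h\binom{h+d}d$ tests with orthant error $\tau\binom{h+d}d$.*

*Proof.* If $h=0$ or $d=0$, the single test $P$ suffices. Otherwise let $t$ be a weighted median of $g_d$. Define $P_<$, $P_>$ and $P_\ge$ by comparing $g_d$ with $t$. Recurse on $P_<$ and $P_>$ with parameters $(d,h-1)$. Recurse on $P_\ge$ with parameters $(d-1,h)$, dropping the last coordinate.

If $\xi_d>t$, the orthant lies in $P_>$. Otherwise it is the disjoint union of an orthant of $P_<$ and a $(d-1)$-dimensional orthant of $P_\ge$. Both bounds follow from Pascal's identity. ∎

The next lemma improves this when $g$ takes values in a grid that is only slightly too fine to preserve exactly. From here on, $d=k-1$ again.

**Lemma 7.** *Let $b\ge1$ and $1\le s\le db$ be integers. Suppose that $w(P)\le1$ and $g:P\to\{0,\dots,2^{b+s}-1\}^d$. Put*
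$$B_s=\binom{d\min\{b,ks\}+d}{d}.$$
*There are at most $(d+3B_s)2^{db-s/2}$ tests with orthant error $B_s2^{s/2-db}$.*

*Proof.* Identify subsets of the grid with their preimages in $P$. Put $b'=\max\{0,b-ds\}$, and split each coordinate range into $2^{b'}$ equal *blocks*. A *box* is a product of blocks. There are $2^{db'}\le2^{db-s}$ boxes, and each contains at most $2^{dks}$ grid points.

A *needle* is the product of a block in one coordinate and single values in the others. If $b'>0$, test every needle. The number of these tests is
$$d\,2^{b-ds}\,2^{(d-1)(b+s)}=d\,2^{db-s}.$$

Put $\tau=2^{s/2-db}$, and treat each box $R$ as follows.

- If $w(R)>2^{dks}\tau$, test each of its grid points. This takes at most $w(R)/\tau$ tests.
- Otherwise, apply Lemma 6 to $R$ with the least $h\ge0$ such that $w(R)\le2^h\tau$. Then $h\le d\min\{b,ks\}$ and $2^h\le1+2w(R)/\tau$.

The boxes together use at most $B_s(2^{db-s}+2/\tau)$ tests, which gives the stated count.

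Let $O$ be a nonempty orthant. We may assume that its corner $\xi$ is a grid point. Let $R$ be the box containing $\xi$. The error on $O\cap R$ is at most $B_s\tau$.

If $b'=0$, then $O\setminus R$ is empty. Otherwise, classify its grid points by the first coordinate $i$ that lies beyond the block of $\xi_i$. Class $i$ is a disjoint union of needles in direction $i$. So the weight of $O\setminus R$ is preserved exactly. ∎

*Proof of Lemma 2.* We may assume that $\ell>0$ and $w(P)=1$. Include the tests $\mathbf 1_P$ and $y_k\mathbf 1_P$. Replace $y_i$ by $(y_i-y_k+\ell)/(3\ell)$ for $i\le d$, and replace $y_k$ by $0$. The old $f_\varphi(y)$ equals the old $y_k$ plus $3\ell$ times a function of the same form in the new coordinates. It therefore suffices to achieve error $\delta/3$ when $y$ takes values in $[0,1)^d\times\{0\}$.

Let $y^{(j)}$ be $y$ rounded down to $j$ binary digits. For an integer $b\ge1$, chosen below,
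$$f_\varphi(y)=f_\varphi(y^{(b)})+\sum_{s=1}^{db}\Big[f_\varphi(y^{(b+s)})-f_\varphi(y^{(b+s-1)})\Big]+\Big[f_\varphi(y)-f_\varphi(y^{(kb)})\Big].$$
Test the $2^{db}$ level sets of $y^{(b)}$. The first term then contributes no error. The last term lies in $[0,2^{-kb}]$, so it contributes at most $2^{-kb}$.

Fix $s$ and put $j=b+s$. For $\beta\in\{0,1\}^d\times\{0\}$, let $P_\beta$ consist of the points whose vector of $j$-th digits is $\beta$. For $t\in[0,1]$, let $O_{\beta,i,t}$ consist of those $x\in P_\beta$ for which $i$ is the least index attaining the minimum in $f_\varphi(y^{(j-1)}(x)+t2^{-j}\beta)$. Integrating the derivative in $t$ gives, on $P_\beta$,
$$f_\varphi(y^{(j)})-f_\varphi(y^{(j-1)})=2^{-j}\sum_{i=1}^d\beta_i\int_0^1\mathbf 1_{O_{\beta,i,t}}\,dt.$$
Each $O_{\beta,i,t}$ is an orthant of $P_\beta$ for the map
$$g=\Big(2^{j-1}\big(y^{(j-1)}_{i'}-y^{(j-1)}_i+1\big)\Big)_{i'\in[k]\setminus\{i\}}\in\{0,\dots,2^j-1\}^d.$$
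Strict inequalities cause no difficulty, since $g$ is integer valued. This map depends on neither $\varphi$ nor $t$. Apply Lemma 7 to it for each $(\beta,i)$. Level $s$ then uses at most $d2^d(d+3B_s)2^{db-s/2}$ tests, and it contributes error at most
$$2^{-b-s}\cdot d2^d\cdot B_s2^{s/2-db}=d2^dB_s2^{-s/2}\,2^{-kb}.$$

In total there are at most $T2^{db}$ tests and the error is at most $T2^{-kb}$, where
$$T=3+d2^d\sum_{s\ge1}(d+3B_s)2^{-s/2}.$$
We have $B_s\le(2e\min\{b,ks\})^d$ and $\sum_ss^d2^{-s/2}\le(Ad)^d$. Use $B_s\le(2eb)^d$ if $b\le k$, and $B_s\le(2eks)^d$ otherwise. This gives
$$T\le T_b:=(A_0\min\{b,k\})^{2k}$$
for an absolute constant $A_0\ge1$.

Choose the least $b\ge1$ with $T_b2^{-kb}\le\delta/3$. This condition holds once $(A_0b)^22^{-b}\le(\delta/3)^{1/k}$. Hence $b=O(1+\frac1k\log\frac1\delta)$, and $\min\{b,k\}=O(\Lambda(\delta))$. By minimality, $2^{kb}\le3\cdot2^kT_b/\delta$. The number of tests is therefore at most
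$$T_b\,(3\cdot2^kT_b/\delta)^{\gamma}\le(A\Lambda(\delta))^{4k}\delta^{-\gamma}.\qquad∎$$

### A.2 Proof of Lemma 3

Let $P$ be the ring. Rescale distances and weights so that $\rho=1$ and $w(P)=1$. Order the centers so that $0=\Delta_1\le\dots\le\Delta_k$. Define the nondecreasing sequences
$$L_i=\max\{1,\Delta_i/2\}^z,\qquad\ell_i=32\min\{\eta L_i,\sqrt{L_i}\}.$$
On $P$ we have
$$u_i\ge L_i,\qquad\max\bar u_i-\min\bar u_i\le\ell_i.\tag{6}$$
The first bound is in (2). For the second, if $\Delta_i\le1$, then (2) bounds the variation by $6\Delta_i\le6\eta$. If $\Delta_i>1$, it bounds the variation by $8\Delta_i^{z-1}$. This is at most $16\sqrt{L_i}$, and also at most $32L_i/\Delta_i\le32\eta L_i$.

For every $K\ge1$, the definition of $\ell_i$ gives
$$\min\{1,K/L_i\}\,\ell_i\le32K\min\{\eta,K^{-1/2}\}\le32K\,\eta^{1/2}K^{-1/4}.\tag{7}$$

**The tests.** Include $\mathbf 1_P$ and $r^z\mathbf 1_P$. Then do the following for each power of two $K$ with $1\le K\le2(32k/\varepsilon)^2$. All sets below are subsets of $P$.

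Put $p_j=\min\{1,K/L_j\}$ for $j\le k$, and $p_{k+1}=0$. For $i,j\in[k]$, let $q_{ij}$ be the least $q$ with $w(\{\bar u_i\le q\})>p_{j+1}$. If $p_{j+1}=1$, set $q_{ij}=\infty$. Test all the sets $\{\bar u_i\le q_{ij}\}$. Define
$$\theta_i=\min_j\,(q_{ij}+\ell_j),\qquad y_i(x)=\max\{0,\ \theta_i-\bar u_i(x)\}.$$
Since $q_{ik}=\min_P\bar u_i$, the number $\theta_i$ is finite and $y_i\le\ell_k$. Also, $y_i(x)>\ell_j$ implies $\bar u_i(x)<q_{ij}$. Hence
$$w(\{y_i>\ell_j\})\le p_{j+1}.$$

Let $P_j$ consist of the points for which $j$ is the least index with $\max_iy_i\le\ell_j$. These sets partition $P$, and $w(P_j)\le kp_j$. On each $P_j$, include the tests of Lemma 2 for the map $(\ell_j-y_i)_{i\in[k]}$, with
$$\delta_K=\min\Big\{1,\ \frac{\varepsilon K^{1/4}}{128k^2\eta^{1/2}}\Big\}.$$

**Their number.** Since $\delta_K\ge\varepsilon/(128k^2)$, we have $\Lambda(\delta_K)=O(\Lambda(\varepsilon))$. Since $1/2\le\gamma<1$,
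$$\delta_K^{-\gamma}\le1+128k^2\,\varepsilon^{-\gamma}\eta^{1/4}K^{-1/8}.$$
There are $O(\log(k/\varepsilon))$ values of $K$, and $\sum_KK^{-1/8}=O(1)$. This gives the stated count.

**Correctness.** Let $\nu,\nu'$ pass the tests. Fix $\Gamma=(t_1,\dots,t_k)$ and put $\kappa=\mathsf{cost}(\nu,C,\Gamma)$. By (6), $\kappa\ge1$.

Suppose first that $\kappa\ge(32k/\varepsilon)^2$. By (6), $t_i\le\min\{1,\kappa/L_i\}$. Since $\nu(r^z)=\nu'(r^z)$, assignments of $\nu$ and $\nu'$ with load vector $\Gamma$ differ in cost by at most $\sum_it_i\ell_i$. By (7), this is at most $32k\sqrt\kappa\le\varepsilon\kappa$.

Otherwise, take the power of two $K$ with $\kappa\le K<2\kappa$. Let $\sigma$ and $\varphi$ be optimal for $(\nu,\Gamma)$, and write $\psi(x)=f_\varphi(\bar u(x))$. We claim that
$$\theta_i-\varphi_i\ge\psi(x)\qquad\text{for all }i\in[k]\text{ and }x\in P.\tag{8}$$

If not, there are $i$, $j$ and $x$ with $q_{ij}+\ell_j-\varphi_i<\psi(x)$. Take any $x'$ with $\bar u_i(x')\le q_{ij}$ and any $j'\le j$. By (6),
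$$\bar u_i(x')-\varphi_i<\psi(x)-\ell_j\le\bar u_{j'}(x)-\varphi_{j'}-\ell_j\le\bar u_{j'}(x')-\varphi_{j'}.$$
So $\sigma$ sends no weight from $x'$ to the centers $1,\dots,j$. The set of such $x'$ is a test, so its $\nu$-weight exceeds $p_{j+1}$. But $\sigma$ costs at most $K$, so it sends at most $p_{j+1}$ weight to the centers $j+1,\dots,k$. This contradiction proves (8).

By (8), truncating each $\bar u_i$ at $\theta_i$ does not change $\psi$:
$$\psi=\min_i\big(\min\{\bar u_i,\theta_i\}-\varphi_i\big)=\min_i\,(\theta_i-y_i-\varphi_i).$$
On each $P_j$, this is one of the functions controlled by Lemma 2. Comparing both $\nu$ and $\nu'$ with $w$, and using (7), we get
$$|\nu(\psi)-\nu'(\psi)|\le2\delta_K\sum_jkp_j\ell_j\le\varepsilon K/2\le\varepsilon\kappa.$$
Finally, $f_\varphi\circ u=r^z+\psi$. Using the same prices $\varphi$ in (1) for $\nu'$ gives $\mathsf{cost}(\nu',C,\Gamma)\ge(1-\varepsilon)\kappa$. ∎

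### A.3 Proof of Lemma 4

**The instance.** Put $\beta=1/(2k')$ and $U=2^{z/2}$. Let $e_1,\dots,e_{k'+m}$ be the standard basis. For $y\in Y$ and a label $l\in[m]$, define a unit vector $x=x_l(y)$ as follows. Its first $k'$ coordinates are
$$x_i=1-(1+\beta y_i/U)^{2/z}.$$
These satisfy $|x_i|\le2\beta$, so their squares sum to at most $1/k'$. Choose coordinate $k'+l$ to be positive and to make $\|x\|=1$. Set the remaining coordinates to zero. Then
$$\|x_l(y)-e_i\|^z=U+\beta y_i\qquad(i\le k').$$

A *gadget* consists of the *heavy points* $e_1,\dots,e_{k'}$ and the $m$ *clouds* $\{x_l(y):y\in Y\}$, where cloud $l$ has label $l$. Take $\lfloor k/k'\rfloor$ translates of the gadget. Add isolated heavy points until there are $k$ heavy points $o_1,\dots,o_k$. Place the gadgets and isolated points at mutual distance at least 10.

There are $M=m\lfloor k/k'\rfloor$ clouds. In each, give the point representing $y$ weight $\mu(y)/M$. Give every heavy point label 1 and a large weight $W$. Let $\sigma$ send $o_i$ to cluster $i$, and send each cloud to the cluster of the first heavy point of its gadget.

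**Forcing the centers.** With centers $o_1,\dots,o_k$, the assignment $\sigma$ costs at most $9/4$. So (A) gives $C\in J^k$ with $\mathsf{cost}(\sigma,C)\le4\alpha$. In particular, $W\|o_i-c_i\|^z\le4\alpha$. Fix $W$ so large that this forces
$$\big|u_i(x)-\|x-o_i\|^z\big|\le\varepsilon/4\qquad\text{for all }x\in X,\ i\in[k].\tag{9}$$
A cloud point then has cost in $[1,3]$ at each center of its own gadget, and cost at least 9 at every other center. A heavy point $o_i$ has cost at most $1/8$ at $c_i$, and cost at least 1 elsewhere.

Apply (B) to the load vector of $\sigma$. This shows that
$$w(\min_iu_i)\le4\alpha,\qquad v(\min_iu_i)\le8\alpha.\tag{10}$$
In particular, the clouds have total $v$-weight at most $8\alpha$.

**Comparing the dual objectives.** Choose a vector $\varphi^\omega\in[0,1]^{k'}$ separately for each cloud $\omega$. For the label of $\omega$, give the centers of its gadget the prices $\beta\varphi^\omega$. Give the isolated centers price zero. Let $\Phi$ be the resulting table of prices, indexed by label and center.

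For $x$ with label $l$, put $\psi(x)=\min_i(u_i(x)-\Phi_{l,i})$, and let $\pi(x)$ attain the minimum. All prices lie in $[0,1/4]$. Hence $\pi(o_i)=i$, and $\pi$ keeps each cloud point in its own gadget. In particular, $u_{\pi(x)}(x)\le3\min_iu_i(x)$ for every $x$.

Let $(\xi,\xi')$ be either $(w,v)$ or $(v,w)$. Let $\Gamma$ be the loads that $\pi$ produces from $\xi$. Duality, applied to each label, gives
$$\mathsf{cost}(\xi,C,\Gamma)=\xi(\psi)+\langle\Phi,\Gamma\rangle,\qquad\mathsf{cost}(\xi',C,\Gamma)\ge\xi'(\psi)+\langle\Phi,\Gamma\rangle.$$
By (10), the first cost is at most $24\alpha$. By (B), the second exceeds it by at most $48\alpha\varepsilon$. Taking both orders, we obtain
$$|w(\psi)-v(\psi)|\le48\alpha\varepsilon.\tag{11}$$

**Separating the clouds.** Let $\nu_\omega(y)$ be $M$ times the $v$-weight of the point representing $y$ in cloud $\omega$. By (9), the value of $\psi$ at that point is within $\varepsilon/4$ of $U+\beta f_{\varphi^\omega}(y)$. These deviations change $w(\psi)-v(\psi)$ by at most $(1+8\alpha)\varepsilon/4\le3\alpha\varepsilon$. At a heavy point, $\psi$ is an affine function of the prices.

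Dividing (11) by $\beta$, we find affine functions $\lambda_\omega$ such that the functions
$$E_\omega(\varphi)=(\mu-\nu_\omega)(f_\varphi)-\lambda_\omega(\varphi)$$
satisfy
$$\Big|\frac1M\sum_\omega E_\omega(\varphi^\omega)\Big|\le102\,\alpha k'\varepsilon$$
for all choices of the vectors $\varphi^\omega$.

These vectors can be chosen independently. So the average over $\omega$ of $\max E_\omega-\min E_\omega$ is at most $204\alpha k'\varepsilon$. For at least half of the clouds, $E_\omega$ is therefore within $204\alpha k'\varepsilon$ of a constant. Each such cloud contains at least $N(\mu,204\alpha k'\varepsilon)$ points of $S$. ∎
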